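\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\cor}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{{\bf What Does GRPO Optimise When It Penalises Each Token?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{vy} characterised the stationary policies of Group Relative Policy Optimisation (GRPO) by treating a response as a single action. Implementations instead penalise each token, and the resulting update is known not to be the gradient of the intended objective. We identify the optimisation problem that this update solves. For any reference model, reward and group size, a stationary policy lies exactly halfway, in logits, between the reference policy and the optimum of a control problem with a Hellinger-type cost. For binary rewards the stationary policy is unique, and doubling its logit shift multiplies the odds of a correct answer by at least $1+1/\beta$, where $\beta$ is the regularisation constant.

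Stopping halfway changes how a model reasons. We consider reference models that can undo their steps, rarely make irrecoverable errors, and give correct responses whose length has an exponential tail. For every such model, the length of a correct response under the stationary policy follows a power law with exponent $1/2$, up to a cutoff. If the reference succeeds with probability $p$, the typical length is of order $\log^2(1/p)$, against $O(\log(1/p))$ for RLHF and sequence-level GRPO. Without irrecoverable errors, the mean length and the Kullback--Leibler (KL) divergence from the reference both grow as $1/\beta$ for a fixed group size, and as $1/\beta^2$ for large groups. Both are $O(\log(1/p))$ once the logit shift is doubled.
\end{abstract}

\section{Introduction}

GRPO \citep{shao} is a standard method for training reasoning models, best known from DeepSeek-R1 \citep{r1}. \citet{vy} asked how it combines a reward with a reference policy. They showed that its penalty acts as a reverse KL divergence, and that a stationary policy rescales the reference probability of each output by a function of its expected advantage. With a binary reward, their answer has a reassuring consequence: training makes correct outputs more frequent and leaves the distribution of a correct output unchanged.

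That analysis applies the penalty to whole outputs. The algorithm in use applies it to tokens. In this note we determine the stationary policies of the token-level algorithm. They are governed by a different objective, and the distribution of a correct output can change drastically, even though all correct outputs have the same reward.

{\bf Token-level GRPO} We fix a context and omit it from the notation. An output is a string of tokens $o=a_1\cdots a_T$, with prefixes $s_t=a_1\cdots a_t$. The reference policy is denoted by $\rho(a\mid s)$. The algorithm draws $G\geq2$ independent outputs from $\pi_{\theta_\old}$, with rewards $r_1,\ldots,r_G$, and computes the advantages
$$
A_i=\frac{r_i-\mathrm{mean}(r_1,\ldots,r_G)}{\mathrm{std}(r_1,\ldots,r_G)},
$$
where the variance has divisor $G$ and $0/0=0$. It then ascends
\begin{equation}
\mathcal{J}_{GRPO}(\theta)=\E\left[\frac1G\sum_{i=1}^G\sum_{t=1}^{T_i}\left(\frac{\pi_\theta(a_{i,t}\mid s_{i,t-1})}{\pi_{\theta_\old}(a_{i,t}\mid s_{i,t-1})}A_i-\beta\, D\!\left(\frac{\rho(a_{i,t}\mid s_{i,t-1})}{\pi_\theta(a_{i,t}\mid s_{i,t-1})}\right)\right)\right],
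\label{equ:J}
\end{equation}
where $\beta>0$ and $D(z)=z-\log z-1$. We have left out the clipping, which is inactive near $\theta=\theta_\old$. By \emph{sequence-level GRPO} we mean the version in which each whole output counts as one token.

\subsection{Related work}

\paragraph{Sequence-level objectives} Reinforcement Learning from Human Feedback (RLHF) maximises $\E_\pi[r]-\beta\KL(\pi\|\rho)$, whose optimum is the logarithmic pool $\pi(o)\propto\rho(o)e^{r(o)/\beta}$. The stationarity equation of \citet{vy} is the one-token case of ours, and policies of that form appear earlier in \citet{grill}. For binary rewards, \citet{mroueh} studies the recursion for the success probability under the direct KL penalty $\KL(\pi\|\rho)$. \citet{davis} show that the unpenalised update ascends a monotone function of that probability. The factor $\kappa_G$ below is the derivative of their function.

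\paragraph{Token-level penalties} The closest work is that of \citet{tang}. They compute the expected gradient of the penalty in (\ref{equ:J}), note that it ignores the effect of a token on later penalties, and observe that it matches no standard sequence-level divergence. \citet{shah} and \citet{zhangba} analyse the same discrepancy, and \citet{yao} add a correction for it. These works compare gradients. Our question is where the uncorrected gradient vanishes, and how the policy found there behaves.

\paragraph{Response length and self-correction} Growing responses and spontaneous self-correction were reported by \citet{r1}. \citet{drgrpo} trace a length bias to dividing the loss of each output by its length, and \citet{zhao} explain self-reflection through the attribution of gradients. The mechanism we find is a different one. It acts at stationarity and involves no division by length.

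\paragraph{Borrowed tools} Dynamic programming with per-step regularisers is standard \citep{geist}. The variational formula in Lemma~\ref{lem:one} can be read as a case of the duality for shortfall risk measures \citep{fs}. Rescaling the logit difference between a tuned model and its reference is an existing decoding technique \citep{dera}. We show that for GRPO the factor two has an exact meaning. Inequality (\ref{equ:weak}) is a weak-type bound for the martingale square function \citep{burkholder}, and we include its proof.

\subsection{Summary of our findings}

\begin{itemize}
\item A stationary policy is the token-wise geometric mean of the reference policy and the maximiser of an explicit objective (Theorem~\ref{thm:objective}). Equivalently, it is the RLHF policy for a reward to which the accumulated penalty has been \emph{added}.

\item For binary rewards there is exactly one stationary policy, for every $G$ and $\beta$. Doubling its logit shift improves the odds of success by a factor that does not depend on the length or the vocabulary (Theorem~\ref{thm:binary}).

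\item Making a mistake and then correcting it can have constant probability at stationarity, however rare it is under the reference policy.

\item When steps can be undone, the length of correct outputs obeys a universal $t^{-1/2}$ law, with matching upper and lower bounds (Theorem~\ref{thm:critical}). The stationary policy can be arbitrarily far from the reward--KL frontier. For small $\beta$ and rare irrecoverable errors, the doubled policy is more accurate, gives shorter correct outputs, and is \emph{closer} to the reference.

\item Replacing the penalty by the direct KL divergence at each token does not remove the growth in length.
\end{itemize}

\subsection{Additional assumptions}

The prefixes form a tree whose leaves are the outputs. Each non-terminal prefix has finitely many tokens, all with $\rho(a\mid s)>0$. The tree is finite, except where we explicitly remove the length cap. Policies have a free softmax logit for every prefix and token, and $\pi(s)$ is the probability of reaching $s$. Rewards may be stochastic unless they are said to be binary, and $r(o)$ denotes the mean reward.

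A policy $\pi_\theta$ is \emph{stationary} if the gradient of (\ref{equ:J}) vanishes when $\theta_\old=\theta$. Our results describe these policies. We prove convergence to them only in the cases given in Section~\ref{sec:ext}, and we make no claim about how closely a practical training run approaches them.

Dividing (\ref{equ:J}) by a constant, as in \citet{drgrpo}, changes nothing. The original loss of \citet{shao} divides the $i$th term by $T_i$. We cover that variant only when all outputs have the same length.

\section{The alignment objective of token-level GRPO}

We treat the two terms of (\ref{equ:J}) in turn, then solve the stationarity equation and examine its consequences. The longer proofs are in the appendices.

\subsection{The reward preference model}

Write $\pi=\pi_{\theta_\old}$. Following \citet{vy}, let $\mathcal{P}_G(o\mid\pi)=\E[A_1\mid o_1=o]$. This has mean zero under $\pi$, because the advantages in a group sum to zero. We extend it to prefixes by $\mathcal{P}_G(s\mid\pi)=\E_\pi[\mathcal{P}_G(o\mid\pi)\mid s]$. The reward term of (\ref{equ:J}) then equals
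$$
\sum_s\pi(s)\sum_a\pi_\theta(a\mid s)\,\mathcal{P}_G(sa\mid\pi).
$$
The limit of large groups, written $G=\infty$, is the model with $\mathcal{P}_\infty(o\mid\pi)=(r(o)-\E_\pi[r])/\sigma(\pi)$, where $\sigma(\pi)$ is the standard deviation of the reward under $\pi$.

\subsection{The reference-policy divergence penalty}

The penalty term equals $\beta\sum_s\pi(s)\sum_a\pi(a\mid s)D(\rho(a\mid s)/\pi_\theta(a\mid s))$. Its derivative in $\pi_\theta(a\mid s)$, at $\pi_\theta=\pi$, is $\beta\pi(s)(1-\rho(a\mid s)/\pi(a\mid s))$. The weights $\pi(s)$ belong to the old policy and are not differentiated. Thus a token is never charged for the penalties that it makes necessary later.

Combining the two terms, the derivative of (\ref{equ:J}) in the logit of $(s,a)$ is
\begin{equation}
\pi(s)\Big[\pi(a\mid s)\big(\mathcal{P}_G(sa\mid\pi)-\mathcal{P}_G(s\mid\pi)\big)+\beta\big(\rho(a\mid s)-\pi(a\mid s)\big)\Big].
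\label{equ:grad}
\end{equation}

\subsection{The alignment objective and stationary policies}

For a function $f$ on outputs and a constant $\tau>0$, consider the equations
\begin{equation}
\frac{\rho(a\mid s)}{\pi(a\mid s)}=1-x(s,a),\qquad x(s,a)=\frac{V(sa)-V(s)}{\tau},\qquad V(s)=\E_\pi[f(o)\mid s].
\label{equ:stat}
\end{equation}
By (\ref{equ:grad}), $\pi$ is stationary exactly when (\ref{equ:stat}) holds with $f=\mathcal{P}_G(\cdot\mid\pi)$ and $\tau=\beta$.

Define the \emph{double} of a policy $\pi$ by
$$
\pi^+(a\mid s)\propto\frac{\pi(a\mid s)^2}{\rho(a\mid s)},\qquad\hbox{so that}\qquad\pi(a\mid s)\propto\sqrt{\pi^+(a\mid s)\rho(a\mid s)}.
$$
The logits of $\pi^+$ differ from those of $\rho$ by twice as much as the logits of $\pi$ do. For two distributions over tokens, let
$$
\Delta(\nu,\rho)=1-\Big(\sum_a\sqrt{\nu_a\rho_a}\Big)^2.
$$
To second order in $\nu-\rho$, this equals $\frac12\KL(\nu\|\rho)$. The objective that governs GRPO is
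\begin{equation}
\mathcal{J}_{f,\tau}(\nu)=\E_{o\sim\nu}\Big[f(o)-\tau\sum_{t=0}^{T-1}\Delta\big(\nu(\cdot\mid s_t),\rho(\cdot\mid s_t)\big)\Big].
\label{equ:obj}
\end{equation}

\begin{theorem}\label{thm:objective}
\begin{enumerate}
\item[(i)] For every $f$ and $\tau>0$, exactly one policy $\pi=\pi^{f,\tau}$ satisfies (\ref{equ:stat}). Its double $\pi^+$ is the unique maximiser of $\mathcal{J}_{f,\tau}$, and the maximum equals $\E_\pi[f]$.
\item[(ii)] For any rewards, $G$ and $\beta$, a policy $\pi$ is stationary if and only if $\pi^+$ maximises $\mathcal{J}_{\mathcal{P}_G(\cdot\mid\pi),\beta}$. For finite $G$, a stationary policy exists.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stat}. For $G=\infty$, the theorem says that $\pi^+$ maximises $\mathcal{J}_{r,\tau}$ with $\tau=\beta\sigma(\pi)$. The expected reward of the trained policy then equals the \emph{penalised} reward of its double, so doubling gains exactly the penalty in (\ref{equ:obj}).

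The passage to the double is necessary. Even with three outputs, there need be no regulariser $\Omega$, independent of $f$, such that $\pi^{f,\tau}$ maximises $\E_\pi[f]-\Omega(\pi)$ for all $f$. This is also shown in Appendix~\ref{app:stat}.

\paragraph{The aggregation of preferences} Along an output, put $x_t=x(s_{t-1},a_t)$ and let $D_t=D(1-x_t)$ be the penalty charged at token $t$. Then $-\log(1-x_t)=x_t+D_t$, and the $x_t$ telescope. Multiplying (\ref{equ:stat}) along the output shows that every stationary policy satisfies
\begin{equation}
\pi(o)=\rho(o)\exp\Big(\frac{\mathcal{P}_G(o\mid\pi)}{\beta}+\sum_{t=1}^TD_t\Big).
\label{equ:pool}
\end{equation}
This is a logarithmic pool in which the penalty appears as a bonus. Since $D_t=x_t^2/2+O(|x_t|^3)$ for small $x_t$, the bonus goes to outputs along which the prospect of reward fluctuates.

\subsubsection{Binary rewards}

Let $r$ be the indicator of a set $\cor$ of correct outputs, with $p=\rho(\cor)\in(0,1)$. If $v=\pi(\cor)$, then
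\begin{equation}
\mathcal{P}_G(o\mid\pi)=\kappa_G(v)(r(o)-v),\qquad\kappa_G(v)=\frac{S_G(v)}{v(1-v)},
\label{equ:kappa}
\end{equation}
where $S_G(v)=\E[\mathrm{std}(r_1,\ldots,r_G)]$ and $S_\infty(v)=\sqrt{v(1-v)}$. We call $\tau=\beta/\kappa_G(v)$ the \emph{effective constant}. It satisfies $\tau\leq\beta$, and also $\tau\geq\beta/(2\sqrt{G-1})$ when $G$ is finite.

\begin{theorem}\label{thm:binary}
For every $G\in\{2,3,\ldots,\infty\}$ and $\beta>0$ there is exactly one stationary policy $\pi$. Its double maximises $\mathcal{J}_{r,\tau}$, where $\tau$ is the effective constant, and
\begin{equation}
\frac{\pi^+(\cor)}{1-\pi^+(\cor)}\geq\Big(1+\frac1\tau\Big)\frac{\pi(\cor)}{1-\pi(\cor)}.
\label{equ:odds}
\end{equation}
The factor $1+1/\tau$ cannot be increased.
\end{theorem}

The proof, together with the facts about $\kappa_G$, is in Appendix~\ref{app:binary}. For $\beta=0.04$, the factor is at least $26$.

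\paragraph{A question with a second chance} Suppose the first token is \emph{right}, with reference probability $\alpha$, or \emph{wrong}. A right token ends the output correctly. After a wrong token, the reference \emph{revises} with probability $\omega$, which ends the output correctly, and otherwise submits the wrong answer.

Let $\beta<1$, $P=\pi(\mathrm{right})$, $U=\pi(\mathrm{revise}\mid\mathrm{wrong})$ and $y=(1-U)/\tau$. Equation (\ref{equ:stat}) reads
$$
\omega=U(1-y),\qquad\alpha=P\big(1-(1-P)y\big).
$$
The first equation forces $y<1$, and hence $U>1-\beta$. As $\omega\to0$ it gives $y\to1$, and the second then gives $P\to\sqrt\alpha$. Therefore
$$
\liminf_{\omega\to0}\ \pi(\hbox{wrong, then revise})\geq(1-\beta)(1-\sqrt\alpha).
$$
Under RLHF and sequence-level GRPO, a correct output has law $\rho(\cdot\mid\cor)$. The same probability is then at most $\omega/\alpha$, which tends to zero. The token-level penalty alone turns an arbitrarily rare self-correction into a frequent one.

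\subsubsection{Questions with backtracking}

We now let mistakes and corrections accumulate. The tree may be infinite, and an output that never ends is incorrect. Stationarity means that (\ref{equ:grad}) vanishes at every prefix. Let $h(s)=\rho(\cor\mid s)$. A prefix is \emph{live} if $h(s)>0$, and a token $a$ at a live prefix $s$ is \emph{fatal} if $h(sa)=0$. We write $\eta$ for the supremum, over live prefixes, of the reference probability of choosing a fatal token. Consider the following conditions.

\begin{enumerate}
\item[(A1)] At a live prefix, each non-fatal token has reference probability at least $\varepsilon>0$.
\item[(A2)] Steps can be undone. There is $k\geq1$ such that, whenever $sa$ is live and non-terminal, some string $a'$ of at most $k$ tokens makes the subtree at $saa'$ a copy of the subtree at $s$, with the same reference probabilities and rewards.
\item[(A3)] Correct reference outputs are short: $\rho(\cor,\,T>t)\leq Me^{-\gamma t}$ for all $t\geq0$, where $\gamma>0$.
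\end{enumerate}

Here a token is best thought of as a reasoning step. For instance, (A2) holds with $k=1$ for any Markov chain in which the moves between live non-terminal states can be reversed. Section~\ref{sec:ext} gives a version that needs no exact copies.

Imposing a \emph{cap} $n$ means declaring every unfinished prefix of length $n$ to be an incorrect output. For large $n$, Theorem~\ref{thm:binary} gives a unique stationary policy $\pi_n$ of the capped problem.

\begin{proposition}\label{prop:limit}
Under (A1), $\pi_n$ converges at every prefix to a stationary policy $\pi$ of the uncapped problem.
\end{proposition}

\begin{theorem}\label{thm:critical}
Assume (A1)--(A3) and $\ell=\log(1/p)\geq1$. For any $G$ and $\beta$, let $\pi$ be the policy of Proposition~\ref{prop:limit} and $\tau$ its effective constant. There are constants $0<c_0\leq c<C$, depending only on $\varepsilon,k,\gamma,M$, such that the following hold whenever $(\tau+\eta)\ell\leq c_0$.
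\begin{enumerate}
\item[(i)] We have $\pi(\cor)\geq1-\tau\ell$ and, for all integers $t\geq0$ with $\sqrt t\leq c/(\tau+\eta)$,
$$
\frac{c\,\ell}{\ell+\sqrt t}\leq\pi(T>t\mid\cor)\leq\frac{C\ell}{\ell+\sqrt t}.
$$
The upper bound holds for all $t$.
\item[(ii)] Both $\E_\pi[T\mid\cor]$ and $\KL(\pi\|\rho)$ lie between $c\,\ell/(\tau+\eta)$ and $C\ell/\tau$.
\item[(iii)] The double satisfies (\ref{equ:odds}), and both $\E_{\pi^+}[T\mid\cor]$ and $\KL(\pi^+\|\rho)$ are at most $C\ell$.
\item[(iv)] For RLHF and sequence-level GRPO, with any regularisation constant, the mean length of a correct output is at most $C\ell$ and the KL divergence from $\rho$ is at most $\ell$.
\end{enumerate}
\end{theorem}

The divergences here are between laws of whole outputs. The proofs are in Appendix~\ref{app:back}. The lower bounds on length also hold for $\pi_n$, with $c$ halved, once the cap is large enough.

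By (i), the typical length of a correct output is of order $\ell^2$. Now suppose that $\eta\leq\tau$. For fixed $G$, the two quantities in (ii) are then of order $\ell/\beta$. For $G=\infty$, the effective constant is of order $\beta^2\ell$, so they are of order $1/\beta^2$ whatever the difficulty of the question. For comparison, the policy $\rho(\cdot\mid\cor)$ is always correct and has KL divergence $\ell$.

The mechanism is visible in (\ref{equ:stat}). The rescaled failure probability $Y(s)=(1-\pi(\cor\mid s))/\tau$ starts at order $\ell$, and a correct output must bring it to zero. It is a martingale under $\pi$, and by (A2) its non-fatal steps are bounded uniformly in $\tau$. It must therefore reach zero without any drift. Under $\pi^+$, the same quantity has drift $-\Delta$ at each token.

\paragraph{A closed form} Let the state be a number $j$ of unresolved sub-problems. The reference closes one with probability $\alpha<1/2$ and otherwise opens a new one. The output ends correctly when $j=0$. Conditions (A1)--(A3) hold with $\eta=0$, and with $R=(1-\alpha)/\alpha$ we obtain
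\begin{equation}
\pi(\mathrm{close}\mid j)=\frac{\alpha(1+R^{j-N})}{2\alpha+R^{j-N}},\qquad\hbox{where $N\in\mathbb{R}$ solves}\quad\sum_{j\geq1}\frac{1-2\alpha}{1+R^{j-N}}=\frac1\tau.
\label{equ:ladder}
\end{equation}
As $\beta\to0$ we have $N\to\infty$, so $\pi(\mathrm{close}\mid j)\to1/2$ \emph{for every} $\alpha$. The reference drifts away from the solution, and GRPO cancels this drift exactly, leaving a simple symmetric random walk. The double reverses the drift: $\pi^+(\mathrm{close}\mid j)\to1-\alpha$, which is the reference conditioned on success.

\section{Extensions}\label{sec:ext}

We close with three variations, proved in Appendix~\ref{app:ext}.

\paragraph{Recovery without exact backtracking} Suppose that (A1) holds, that $\ell\geq1$, and that $h(sa)\geq\delta h(s)$ for all $s,a$ and some $\delta>0$. The reference may depend on the whole history in any other way. Then there is $c=c(\varepsilon,\delta)>0$ such that
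\begin{equation}
\E_\pi[T\mid\cor]\geq c\,\ell\log\frac1{\tau\ell}\qquad\hbox{whenever }\tau\ell\leq c.
\label{equ:log}
\end{equation}
The mean length of correct outputs thus still diverges as $\beta\to0$.

\paragraph{Using the direct KL divergence penalty} \citet{vy} obtain the direct KL divergence by multiplying the penalty by an importance ratio. If this is done at each token, with binary rewards, stationarity becomes
$$
\pi(a\mid s)\propto\rho(a\mid s)\,e^{\pi(\cor\mid sa)/\tau}.
$$
On a finite tree, as $\beta\to0$, every such policy converges at live prefixes to the reference policy with its fatal tokens removed. Recoverable mistakes are then not discouraged at all. In the sub-problem example with cap $n$, the limit policy uses at least $n-1$ tokens with probability at least $1-p$. To recover logarithmic pooling of outputs, each token must also be charged for later penalties, as in \citet{tang} and \citet{yao}.

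\paragraph{Shift-only normalisation} If $A_i=r_i-\mathrm{mean}(r_1,\ldots,r_G)$, then $\mathcal{P}_G(o\mid\pi)=(1-1/G)(r(o)-\E_\pi[r])$. For arbitrary rewards, the unique stationary policy is $\pi^{r,\tau}$ with $\tau=\beta G/(G-1)$. On a finite tree, the flow of the logits along (\ref{equ:grad}) converges to this policy from every initial point. Training followed by doubling therefore finds the global maximum of (\ref{equ:obj}). The same holds with scale normalisation for binary rewards and $G\in\{2,3\}$, because $\kappa_2=1$ and $\kappa_3=\sqrt2$ are constant. We leave convergence for larger normalised groups open.

\begin{thebibliography}{99}
\bibitem[Burkholder(1973)]{burkholder} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1(1):19--42, 1973.
\bibitem[Davis and Recht(2025)]{davis} D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
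\bibitem[DeepSeek-AI(2025)]{r1} DeepSeek-AI. DeepSeek-R1: Incentivizing reasoning capability in LLMs via reinforcement learning. arXiv:2501.12948, 2025.
\bibitem[F\"ollmer and Schied(2002)]{fs} H. F\"ollmer and A. Schied. Convex measures of risk and trading constraints. \emph{Finance and Stochastics}, 6:429--447, 2002.
\bibitem[Geist et al.(2019)]{geist} M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.
\bibitem[Grill et al.(2020)]{grill} J.-B. Grill et al. Monte-Carlo tree search as regularized policy optimization. In \emph{ICML}, 2020.
\bibitem[Liu et al.(2024)]{dera} T. Liu et al. Decoding-time realignment of language models. In \emph{ICML}, 2024.
\bibitem[Liu et al.(2025)]{drgrpo} Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.
\bibitem[Mroueh(2025)]{mroueh} Y. Mroueh. Reinforcement learning with verifiable rewards: GRPO's effective loss, dynamics, and success amplification. arXiv:2503.06639, 2025.
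\bibitem[Shah et al.(2025)]{shah} V. Shah et al. A comedy of estimators: On KL regularization in RL training of LLMs. arXiv:2512.21852, 2025.
\bibitem[Shao et al.(2024)]{shao} Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem[Tang and Munos(2025)]{tang} Y. Tang and R. Munos. On a few pitfalls in KL divergence gradient estimation for RL. arXiv:2506.09477, 2025.
\bibitem[Vojnovic and Yun(2025)]{vy} M. Vojnovic and S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.
\bibitem[Yao et al.(2026)]{yao} J. Yao, R. Wang, H. Bai, and T. Zhang. Future-KL regularized GRPO: Process-level credit assignment from $f$-divergence regularization. arXiv:2601.10201, 2026.
\bibitem[Zhang and Ba(2026)]{zhangba} L. Zhang and J. Ba. EMA policy gradient: Taming reinforcement learning for LLMs with EMA anchor and top-k KL. arXiv:2602.04417, 2026.
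\bibitem[Zhao et al.(2026)]{zhao} Z. Zhao, Y. Zha, H. Zhang, and X. Xu. The two-stage decision-sampling hypothesis: Understanding the emergence of self-reflection in RL-trained LLMs. arXiv:2601.01580, 2026.
\end{thebibliography}

\appendix

\section{Stationary policies}\label{app:stat}

We start with a single token.

\begin{lemma}\label{lem:one}
Let $\rho$ be a positive distribution on a finite set, let $f_a$ be real numbers, and let $\tau>0$. There is a unique $v$ for which
$$
\pi_a=\frac{\rho_a}{1-x_a},\qquad x_a=\frac{f_a-v}{\tau},
$$
defines a probability distribution. It satisfies
\begin{equation}
v=\sum_a\pi_af_a=\max_\nu\Big\{\sum_a\nu_af_a-\tau\Delta(\nu,\rho)\Big\},
\label{equ:bellman}
\end{equation}
and the unique maximiser is $\nu_a\propto\pi_a^2/\rho_a$. In particular, $v$ is nondecreasing in each $f_a$, and $v$ and $\pi$ are continuous in $(f,\tau)$.
\end{lemma}

\begin{proof}
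Positivity requires $v>\max_af_a-\tau$. On this interval, $\sum_a\pi_a$ decreases continuously and strictly from $\infty$ to $0$, which determines $v$. Summing $\pi_a(1-x_a)=\rho_a$ gives $\sum_a\pi_ax_a=0$, which is the first equality. By the Cauchy--Schwarz inequality,
$$
1-\Delta(\nu,\rho)=\Big(\sum_a\sqrt{\nu_a(1-x_a)}\sqrt{\pi_a}\Big)^2\leq\sum_a\nu_a(1-x_a)=1-\frac{\sum_a\nu_af_a-v}{\tau}.
$$
Equality holds exactly when $\nu_a(1-x_a)\propto\pi_a$, that is, when $\nu_a\propto\pi_a^2/\rho_a$. The last claims follow from the formula for $v$ as a maximum.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:objective}} Set $V=f$ on the leaves. Working towards the root, define $V(s)$ and $\pi(\cdot\mid s)$ by applying Lemma~\ref{lem:one} to the numbers $V(sa)$. The first equality in (\ref{equ:bellman}) gives $V(s)=\E_\pi[f\mid s]$, so (\ref{equ:stat}) holds. The uniqueness in the lemma shows, by the same induction, that (\ref{equ:stat}) has no other solution.

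For any policy $\nu$, telescoping gives
$$
\mathcal{J}_{f,\tau}(\nu)=V(s_0)-\sum_s\nu(s)\Big[V(s)-\sum_a\nu(a\mid s)V(sa)+\tau\Delta\big(\nu(\cdot\mid s),\rho(\cdot\mid s)\big)\Big],
$$
where the sum is over non-terminal prefixes. Each bracket is nonnegative and vanishes only when $\nu(\cdot\mid s)=\pi^+(\cdot\mid s)$. Since $\pi^+$ is positive, induction from the root shows that it is the only maximiser. This proves (i).

Doubling is a bijection on positive policies, so the equivalence in (ii) follows from (i) and (\ref{equ:grad}). For finite $G$, the map $\pi\mapsto\pi^{\mathcal{P}_G(\cdot\mid\pi),\beta}$ is continuous on the product of the closed simplices, and its values are positive policies. Brouwer's theorem gives a fixed point, which is stationary. \qed

\paragraph{There is no regulariser for the policy itself} Suppose that $\pi^{f,\tau}$ maximises $\E_\pi[f]-\Omega(\pi)$ for all $f$. The maximum is convex in $f$, and the output law of $\pi^{f,\tau}$ is a subgradient that depends smoothly on $f$. It is therefore the gradient, and its Jacobian is symmetric.

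Take a tree in which the root leads to output $1$ or to a prefix $s$, and $s$ leads to outputs $2$ and $3$. By (\ref{equ:stat}),
$$
\frac{f(1)-V(s)}{\tau}=\frac{1-\rho(1)}{1-\pi(1)}-\frac{\rho(1)}{\pi(1)}.
$$
Thus $\pi(1)$ is a function of $f(1)-V(s)$ with derivative $d>0$. By (\ref{equ:bellman}), $\partial V(s)/\partial f(2)=\pi^+(2\mid s)$. Hence
$$
\frac{\partial\pi(1)}{\partial f(2)}=-d\,\pi^+(2\mid s),\qquad\frac{\partial\pi(2)}{\partial f(1)}=-d\,\pi(2\mid s).
$$
These differ whenever $f(2)\neq f(3)$, a contradiction.

\section{Binary rewards}\label{app:binary}

\paragraph{The effective constant} The function $\mathcal{P}_G(o\mid\pi)$ depends on $o$ only through $r(o)$ and has mean zero, so it is a multiple of $r(o)-v$. The identity $\frac1G\sum_iA_ir_i=\mathrm{std}(r_1,\ldots,r_G)$ identifies the multiple, giving (\ref{equ:kappa}).

The group variance lies in $[0,1/4]$ and has mean $(1-1/G)v(1-v)$. The inequality $\sqrt z\geq2z$ on $[0,1/4]$ and Jensen's inequality give
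\begin{equation}
1\leq\kappa_G(v)\leq\frac1{\sqrt{v(1-v)}}.
\label{equ:kb}
\end{equation}
Also $\kappa_G\leq2\sqrt{G-1}$, since $|A_i|\leq\sqrt{G-1}$. Finally,
$$
\frac{S_G(v)}v=\E[A_1\mid r_1=1]=\E\sqrt{\frac{G-1-B}{B+1}},\qquad B\sim\mathrm{Bin}(G-1,v),
$$
is strictly decreasing in $v$. This monotonicity and (\ref{equ:kb}) also hold for $G=\infty$.

\paragraph{Uniqueness} Let $v(\tau)=\pi^{r,\tau}(\cor)$. By (\ref{equ:kappa}), the stationary policies are the policies $\pi^{r,\tau}$ with $\Lambda(\tau)=\beta$, where
$$
\Lambda(\tau)=\tau\kappa_G(v(\tau))=\frac{\tau}{1-v(\tau)}\cdot\frac{S_G(v(\tau))}{v(\tau)}.
$$
By Theorem~\ref{thm:objective}, $1-v(\tau)$ is a minimum of affine functions of $\tau$ with nonnegative coefficients. The choice $\nu=\rho$ has no penalty, and $\pi^{r,\tau}$ is positive. Therefore
\begin{equation}
p\leq v(\tau)<1,\qquad1-v(\tau)\hbox{ is nondecreasing},\qquad\frac{1-v(\tau)}\tau\hbox{ is nonincreasing}.
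\label{equ:mono}
\end{equation}
The last two properties imply that $v$ is continuous and that both factors of $\Lambda$ are nondecreasing. Between two values of $\tau$, the second factor increases strictly if $v$ changes, and the first does if it does not. So $\Lambda$ is strictly increasing.

By (\ref{equ:kb}), $\Lambda(\tau)\geq\tau$. For $\tau\leq1$ we have $1-v(\tau)\geq\tau(1-v(1))$, and hence $\Lambda(\tau)^2\leq\tau/(p(1-v(1)))$. Thus $\Lambda$ is a bijection of $(0,\infty)$, and the stationary policy is unique. This argument uses only (\ref{equ:mono}).

\paragraph{The odds inequality} At a prefix $s$, put $W=V(s)/\tau$ and $x=x(s,a)$, so that $W+x\geq0$. We have
$$
\frac1{1-x}\left(\frac{W+x}{W+x+1}-\frac W{W+1}\right)=\frac{x}{(W+1)^2}+\frac{x^2(W+x)}{(1-x)(W+x+1)(W+1)^2}.
$$
Average over $a\sim\pi(\cdot\mid s)$. The first term on the right has mean zero, and the second is nonnegative. Since $\pi^+(a\mid s)\propto\pi(a\mid s)/(1-x)$, it follows that $V(s_t)/(V(s_t)+\tau)$ is a submartingale under $\pi^+$. Hence
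$$
\frac{\pi^+(\cor)}{1+\tau}\geq\frac v{v+\tau},
$$
which rearranges to (\ref{equ:odds}).

For a one-token question with two answers, the ratio of the two odds is $(1+v/\tau)/(1-(1-v)/\tau)$. At fixed $\tau$, this tends to $1+1/\tau$ as $p\to1$. \qed

\section{Questions with backtracking}\label{app:back}

We set $s_t=o$ for $t\geq T$, and write
$$
Y(s)=\frac{1-V(s)}\tau,\qquad Y_t=Y(s_t),\qquad x_t=Y_{t-1}-Y_t,\qquad Q=\sum_{t\geq1}x_t^2,\qquad K=\frac2\varepsilon.
$$

\subsection{Removing the cap}

\paragraph{The limit at a fixed constant} Fix $\tau$, and let $V_n^\tau$ be the function $V$ of $\pi^{r,\tau}$ under cap $n$. By the monotonicity in Lemma~\ref{lem:one}, $V_n^\tau(s)$ increases with $n$ to a limit $V^\tau(s)\in[0,1]$. By the continuity in the lemma, $V=V^\tau$ satisfies (\ref{equ:bellman}) at every non-terminal prefix, and the policies converge to a positive policy $\pi$ with $\rho/\pi=1-x$. In particular, $V(s_t)$ is a martingale under $\pi$.

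With or without the cap, every token satisfies
\begin{equation}
x\leq1-\varepsilon.
\label{equ:xb}
\end{equation}
Indeed, if $sa$ is live then $1-x=\rho/\pi\geq\varepsilon$ by (A1). Otherwise $V(sa)=0$, so $x\leq0$.

\begin{lemma}\label{lem:compare}
For every prefix $s$,
\begin{equation}
h(s)\leq e^{-Y(s)}\qquad\hbox{and}\qquad e^{-KY(s)}\leq h(s)+(1-h(s))e^{-K/\tau}.
\label{equ:compare}
\end{equation}
Consequently, $V(s)\leq C_\tau h(s)$ for a constant $C_\tau$. If $\ell\geq1$ and $\tau\ell\leq1$, then $\varepsilon\ell/4\leq Y_0\leq\ell$.
\end{lemma}

\begin{proof}
For $x\leq1-\varepsilon$ we have
$$
(1-x)e^x\leq1,\qquad(1-x)e^{Kx}\geq1+(K-1)x.
$$
The first inequality is standard. For $x\leq0$, the second holds because its left side is convex there and its right side is the tangent at zero. For $x\geq0$, it follows from $1+Kx/(1-x)\leq1+Kx+K^2x^2/2\leq e^{Kx}$.

Averaging over $\pi(\cdot\mid s)$ gives $\sum_a\rho(a\mid s)e^{x(s,a)}\leq1\leq\sum_a\rho(a\mid s)e^{Kx(s,a)}$. So under $\rho$, the process $e^{-Y_t}$ is a supermartingale and $e^{-KY_t}$ is a submartingale. In a capped tree, $Y$ is $0$ on correct leaves and $1/\tau$ on the others. This proves (\ref{equ:compare}) under each cap, and we let $n\to\infty$.

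The second bound says that $e^{KV(s)/\tau}\leq1+h(s)(e^{K/\tau}-1)$, which gives $V\leq C_\tau h$. If $1\leq\ell\leq1/\tau$, it also gives $e^{-KY_0}\leq p+p^2\leq\sqrt p$.
\end{proof}

Since $-\log(1-x)\leq x/(1-x)\leq x+x^2/\varepsilon$ by (\ref{equ:xb}), and $Y_t\geq0$, we have
\begin{equation}
\log\frac{\pi(s_t)}{\rho(s_t)}\leq\sum_{j\leq t}x_j+\frac1\varepsilon\sum_{j\leq t}x_j^2\leq Y_0+\frac Q\varepsilon.
\label{equ:lr}
\end{equation}
Martingale increments are orthogonal and $0\leq Y_t\leq1/\tau$, so
\begin{equation}
\E_\pi[Q]\leq\sup_t\E_\pi[Y_t^2]\leq Y_0/\tau.
\label{equ:EQ}
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:limit}} We first check that $V(s)=\pi(\cor\mid s)$. For any $z>0$, (\ref{equ:lr}) and $V\leq C_\tau h$ give
$$
\E_\pi[V(s_t);\,T>t]\leq\pi(Q>z)+C_\tau e^{Y_0+z/\varepsilon}\rho(\cor,\,T>t).
$$
Letting $t\to\infty$ and then $z\to\infty$, we see that the left side tends to zero. The same is true conditionally on any prefix $s$, because $\pi(s)>0$. The martingale property now gives $V(s)=\pi(\cor\mid s)$. Hence $\pi$ satisfies (\ref{equ:stat}) with $f=r$.

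The function $v(\tau)=V^\tau(s_0)$ inherits (\ref{equ:mono}) from the capped problems, with $v(\tau)<1$ following from (\ref{equ:compare}). By Appendix~\ref{app:binary}, the associated function $\Lambda$ is a strictly increasing bijection. Let $\tau$ solve $\Lambda(\tau)=\beta$. The corresponding $\pi$ is stationary.

The capped functions $\Lambda_n$ are increasing and converge pointwise to $\Lambda$, so the solutions of $\Lambda_n(\tau_n)=\beta$ converge to $\tau$. The monotonicity properties in (\ref{equ:mono}) hold in every subtree, and give $|V_n^{\tau_n}(s)-V_n^\tau(s)|\leq|\log(\tau_n/\tau)|$. Thus $V_n^{\tau_n}\to V^\tau$ and $\pi_n\to\pi$ at every prefix. \qed

For each $t$, the probability $\pi_n(\cor,\,T>t)=\E_{\pi_n}[V_n^{\tau_n}(s_t);\,T>t]$ is a finite sum, so it converges too. This transfers the lower bounds on length to large caps.

\subsection{Proof of Theorem~\ref{thm:critical}}

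All constants depend only on $\varepsilon,k,\gamma,M$. Take $c_0\leq1/2$. By Lemma~\ref{lem:compare}, we have $\varepsilon\ell/4\leq Y_0\leq\ell$ and $\pi(\cor)=1-\tau Y_0\geq1-\tau\ell\geq1/2$. For (i), it therefore suffices to estimate
$$
u_t=\pi(\cor,\,T>t)=\E_\pi[V(s_t);\,T>t].
$$

\paragraph{The upper tail bound} For $y>0$, let $g(z)=y^2-(y-z)_+^2$ on $[0,\infty)$. This function is concave, satisfies $0\leq g(z)\leq2yz$, and obeys
$$
g(z')\leq g(z)+g'(z)(z'-z)-(z'-z)^2\,\one\{z,z'\leq y\}.
$$
Applying this to the martingale $Y_t$ gives $\E_\pi[Q;\,\sup_tY_t\leq y]\leq2yY_0$. The maximal inequality gives $\pi(\sup_tY_t>y)\leq Y_0/y$. Hence
\begin{equation}
\pi(Q>y^2)\leq3Y_0/y.
\label{equ:weak}
\end{equation}
Choose $y^2=\varepsilon\gamma t/2$. On the event $Q\leq y^2$ we use (\ref{equ:lr}) and (A3), and obtain
$$
u_t\leq3\ell\sqrt{\frac2{\varepsilon\gamma t}}+Me^{\ell-\gamma t/2}.
$$
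If $t\geq\max\{\ell^2,4\ell/\gamma\}$, the last term is at most $Me^{-\gamma t/4}\leq2M/\sqrt{\gamma t}$. For smaller $t$, the ratio $\ell/(\ell+\sqrt t)$ is bounded below and $u_t\leq1$. So for all $t\geq0$,
\begin{equation}
u_t\leq\frac{C_1\ell}{\ell+\sqrt t}.
\label{equ:up}
\end{equation}

\paragraph{The lower tail bound} At a live prefix, every non-fatal token has $|x|\leq k$. The upper bound follows from (\ref{equ:xb}). If $sa$ is terminal, it is correct and $x\geq0$. Otherwise (A2) gives a string $a'$ with $Y(saa')=Y(s)$, because the limit $V^\tau$ at a prefix depends only on the subtree there. Each token of $a'$ lowers $Y$ by less than one, so $Y(sa)\leq Y(s)+k$.

Let $\zeta$ be the first time at which $V(s_t)<1/2$. The maximal inequality gives $\pi(\zeta<\infty)\leq2\tau\ell$. Define
$$
Z_t=Y_{t\wedge\zeta}\,\one\{s_{t\wedge\zeta}\hbox{ is live}\},\qquad b_t=\pi(t<T\wedge\zeta),\qquad m_t=\sum_{j<t}b_j.
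$$
We have $b_t\leq2u_t$. Since $\ell+\sqrt j\geq\sqrt{j+1}$, the bound (\ref{equ:up}) gives $m_t\leq4C_1\ell\sqrt t$.

The process $Z$ moves only while $t<T\wedge\zeta$. At such a time, a fatal token has probability $\rho(a\mid s_t)/(1+V(s_t)/\tau)\leq2\tau\rho(a\mid s_t)$ and sends $Y$ to $1/\tau$. Since $Y$ is a martingale,
$$
\E_\pi[Z_{t+1}\mid s_t]\geq Z_t-2\eta.
$$
Fatal tokens have $x<0$, and $x$ has mean zero, so $\E_\pi[x_{t+1};\,\hbox{non-fatal}\mid s_t]\geq0$. Expanding $(Z_t-x_{t+1})^2$ then gives
$$
\E_\pi[Z_{t+1}^2\mid s_t]\leq Z_t^2+k^2.
$$
Summing over time yields $\E_\pi[Z_t]\geq Y_0-2\eta m_t$ and $\E_\pi[Z_t^2]\leq Y_0^2+k^2m_t$.

If $\eta\sqrt t\leq\varepsilon/(64C_1)$, then $\E_\pi[Z_t]\geq\varepsilon\ell/8$. By the Cauchy--Schwarz inequality,
$$
\pi(Z_t>0)\geq\frac{(\varepsilon\ell/8)^2}{\ell^2+4k^2C_1\ell\sqrt t}\geq\frac{c_2\ell}{\ell+\sqrt t}.
$$
On the other hand, if $Z_t>0$ and $\zeta>t$, then $V(s_t)\in[1/2,1)$, so $T>t$. Thus
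$$
\pi(Z_t>0)\leq b_t+\pi(\zeta\leq t)\leq2u_t+2\tau\ell.
$$
Let $c_1=\min\{\varepsilon/(64C_1),\,c_2/8\}$ and require $c_0\leq c_1$. For $\sqrt t\leq c_1/(\tau+\eta)$ we have $\tau(\ell+\sqrt t)\leq c_2/4$, and therefore
\begin{equation}
u_t\geq\frac{c_2\ell}{4(\ell+\sqrt t)}.
\label{equ:low}
\end{equation}
This proves (i).

\paragraph{Mean length and divergence} We use the entropy inequality $\E_\nu[X]\leq\KL(\nu\|\rho)+\log\E_\rho[e^X]$, with $X=\gamma T/2$ on $\cor$ and $X=0$ elsewhere. By (A3), every policy $\nu$ satisfies
\begin{equation}
\frac\gamma2\,\E_\nu[T;\,\cor]\leq\KL(\nu\|\rho)+C_2.
\label{equ:dv}
\end{equation}
The divergence between output laws is the increasing limit of the divergences between the laws of $s_t$. Taking expectations in the first inequality of (\ref{equ:lr}) and using (\ref{equ:EQ}) gives $\KL(\pi\|\rho)\leq\ell/(\varepsilon\tau)$. Together with (\ref{equ:dv}), this proves both upper bounds in (ii).

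Let $t_*=c_1^2/(\tau+\eta)^2$, so that $t_*\geq\ell^2$. By (\ref{equ:low}),
$$
\E_\pi[T;\,\cor]=\sum_{t\geq0}u_t\geq t_*\,\frac{c_2\ell}{8\sqrt{t_*}}=\frac{c_1c_2\ell}{8(\tau+\eta)}.
$$
By (\ref{equ:dv}), the divergence has a lower bound of the same order, once $c_0$ is small enough to absorb $C_2$. This proves (ii). For $G=\infty$, the relation $\tau^2=\beta^2v(1-v)$ reads $\tau=\beta^2vY_0$, so $\tau$ is of order $\beta^2\ell$, as claimed after the theorem.

\paragraph{The double} At every prefix, $\pi^+(a\mid s)/\rho(a\mid s)\leq1/\varepsilon$. If $sa$ is live, this follows from (A1). Otherwise $x\leq0$, and the ratio is at most $(1-x)^{-2}\leq1$ because $\sum_a\pi(a\mid s)^2/\rho(a\mid s)\geq1$. Dropping $s$ from the notation, we obtain
$$
\KL(\pi^+\|\rho)\leq\sum_a\frac{(\pi^+_a-\rho_a)^2}{\rho_a}\leq\frac4\varepsilon\sum_a\Big(\sqrt{\pi^+_a}-\sqrt{\rho_a}\Big)^2\leq\frac8\varepsilon\,\Delta(\pi^+,\rho).
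$$
By (\ref{equ:bellman}),
$$
Y(s)=\sum_a\pi^+(a\mid s)Y(sa)+\Delta\big(\pi^+(\cdot\mid s),\rho(\cdot\mid s)\big).
$$
Since $Y\geq0$, the expected sum of the costs $\Delta$ under $\pi^+$ is at most $Y_0$. The chain rule now gives $\KL(\pi^+\|\rho)\leq8\ell/\varepsilon$ for whole outputs.

In particular, the output law of $\pi^+$ is absolutely continuous with respect to that of $\rho$. Under $\rho$, L\'evy's zero--one law and $V\leq C_\tau h$ give $V(s_t)\to r(o)$ almost surely. The same therefore holds under $\pi^+$, and the bounded submartingale of Appendix~\ref{app:binary} gives (\ref{equ:odds}). Thus $\pi^+(\cor)\geq1/2$, and (\ref{equ:dv}) completes the proof of (iii).

\paragraph{Sequence-level methods} For both methods, $\pi(o)/\rho(o)$ is an increasing function of $r(o)$ alone. A correct output therefore has law $\rho(\cdot\mid\cor)$. This law has divergence $\ell$ from $\rho$, so (\ref{equ:dv}) bounds its mean length. Also $\pi(o)/\rho(o)\leq1/p$, which gives $\KL(\pi\|\rho)\leq\ell$. \qed

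\subsection{The closed form}

Here $h(j)=R^{-j}$, and (A1) and (A2) hold with $\varepsilon=\alpha$ and $k=1$. Let $J_t$ be the state at time $t$. Then
$$
\rho(\cor,\,T>t)\leq\E_\rho[R^{-J_t/2};\,T>t]\leq\big(2\sqrt{\alpha(1-\alpha)}\big)^t,
$$
which is (A3).

The function $Y$ depends only on the state. Put $z_j=Y(j)-Y(j-1)$. Then $\pi(\mathrm{close}\mid j)=\alpha/(1-z_j)<1$, and
$$
\frac\alpha{1-z_j}+\frac{1-\alpha}{1+z_{j+1}}=1,\qquad\hbox{so}\qquad z_{j+1}=\frac{\alpha z_j}{1-\alpha-z_j}.
$$
By Lemma~\ref{lem:compare}, $z_1>0$, and hence all $z_j$ are positive. The recursion becomes $1/z_{j+1}=R/z_j-1/\alpha$, whose solutions are $1/z_j=(1+bR^j)/(1-2\alpha)$ with $b$ constant. Since $V(j)\leq C_\tau R^{-j}\to0$, we have $\sum_jz_j=1/\tau$. This forces $b>0$, and writing $b=R^{-N}$ gives (\ref{equ:ladder}).

\section{Extensions}\label{app:ext}

\paragraph{Recovery without exact backtracking} Let $B=K+\log(2/\delta)$ and $\ell<y\leq1/(2B\tau)$. Let $\zeta$ now denote the first time at which $Y_t\geq y$. If $Y(s)<y$, then (\ref{equ:compare}) gives
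$$
h(s)\geq e^{-Ky}-e^{-K/\tau}\geq e^{-Ky}/2,
$$
and hence $Y(sa)\leq\log(1/(\delta h(s)))\leq By$. So $Y_\zeta\leq By$ whenever $\zeta<\infty$.

The martingale $Y_t$ converges to $(1-r(o))/\tau$, and this limit must be zero on $\{\zeta=\infty\}$. Optional stopping gives $\pi(\zeta<\infty)\geq Y_0/(By)$. From $s_\zeta$, the output is correct with probability at least $1-\tau By\geq1/2$. It then has more than $y$ tokens, by (\ref{equ:xb}). Hence $\pi(\cor,\,T>y)\geq\varepsilon\ell/(8By)$. Integrating over $y$ proves (\ref{equ:log}).

\paragraph{Using the direct KL divergence penalty} The expected penalty at $s$ is $\beta\pi(s)\KL(\pi_\theta(\cdot\mid s)\|\rho(\cdot\mid s))$. This gives the stated stationarity condition, again with $\tau=\beta/\kappa_G(v)\leq\beta$.

We claim that $1-\pi(\cor\mid s)=O(e^{-1/(2\tau)})$ at every live prefix as $\tau\to0$. This is clear at correct leaves. If it holds at the live children of $s$, their success probabilities exceed $1/2$ for small $\tau$. The fatal tokens at $s$ then have probability $O(e^{-1/(2\tau)})$, which proves the claim at $s$. Consequently, the exponents $\pi(\cor\mid sa)/\tau$ of the non-fatal tokens differ by $o(1)$, and the stated limit follows.

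In the capped sub-problem example, opening a sub-problem is fatal only when the state is at least the number of remaining tokens minus one. An output shorter than $n-1$ never meets such a prefix, so it has the same probability as under $\rho$. Such outputs are correct, so their total probability is at most $p$.

\paragraph{Shift-only normalisation} Up to a constant change of time, the flow is
$$
\dot\theta_{s,a}=\pi(s)\Big[\pi(a\mid s)\big(V(sa)-V(s)\big)+\tau\big(\rho(a\mid s)-\pi(a\mid s)\big)\Big],\qquad V(s)=\E_\pi[r\mid s].
$$
It preserves $\sum_a\theta_{s,a}$, which we may take to be zero. Then $\pi(a\mid s)\leq e^{\theta_{s,a}}$. The bracket is positive when $\pi(a\mid s)$ is below a fixed threshold, so the logits are bounded below, and hence bounded. In particular, each $\pi(s)$ stays bounded away from zero.

We argue from the leaves. Suppose that each $V(sa)$ converges to its value $V^*(sa)$ under $\pi^{r,\tau}$, and let
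$$
L(\theta_s)=\sum_a\pi(a\mid s)V^*(sa)-\tau\KL\big(\rho(\cdot\mid s)\|\pi(\cdot\mid s)\big).
$$
Then $\dot\theta_s=\pi(s)(\nabla L+o(1))$. On the hyperplane of logits summing to zero, $L$ tends to $-\infty$ at infinity. By Lemma~\ref{lem:one} it has only one critical point, which is therefore its maximiser.

For any $\xi>0$, the norm of $\nabla L$ is bounded away from zero on the part of the bounded trajectory where $L\leq\max L-\xi$. At late times, $L$ increases there at a rate bounded away from zero. Hence $L\to\max L$. It follows that $\pi(\cdot\mid s)\to\pi^{r,\tau}(\cdot\mid s)$ and $V(s)\to V^*(s)$, which completes the induction.

\end{document}
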